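# Logarithmic Hardness of Cut Problems with a Strict Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *budgeted multicut* and *budgeted sparsest cut* problems of Engelberg, Könemann, Leonardi and Naor. We prove that, when the budget may not be exceeded, both are NP-hard to approximate within $\gamma\log n$ for some constant $\gamma>0$. This holds in simple $n$-vertex graphs with unit costs and a unit weight on every pair of vertices. Since sparsest cut has an $O(\sqrt{\log n})$-approximation, both budgeted problems are strictly harder than sparsest cut unless $P=NP$. We also show that, given $B$ and a graph that has a bisection with at most $B$ edges, it is NP-hard to find a cut with at most $B$ edges and more than $Cn/\log n$ vertices on each side, for some constant $C$.

## 1 Introduction

Consider an undirected graph with edge costs and a collection of weighted vertex pairs. The *multicut* problem asks for a cheapest set of edges whose removal separates all the pairs. The *sparsest cut* problem asks for a cut minimizing the ratio of its cost to the weight that it separates. On $n$-vertex graphs, the first problem has an $O(\log n)$-approximation [16]. The second has an $O(\sqrt{\log n})$-approximation, by [3] for uniform weights and by [8] in general.

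Engelberg, Könemann, Leonardi and Naor [14] introduced versions of these problems with a *budget* $B$ on the cost. In *budgeted multicut*, which they also call weighted *budgeted separating multiway cut* (weighted *BSMC*), the goal is to separate as much weight as the budget allows. In *budgeted sparsest cut*, the goal is a sparsest cut among those of cost at most $B$. Their motivating application is *single-server inhibition* [5], where an attacker with limited resources disconnects as many clients as possible from a server.

They showed that weighted BSMC is at least as hard to approximate as sparsest cut. They also gave an algorithm that separates a constant fraction of the optimal weight while exceeding the budget by a factor of $O(\log^2 n\log\log n)$. They left open what can be achieved within the budget. In particular, their results leave open whether the budgeted problems are equivalent to sparsest cut, or whether the budget is a source of difficulty in its own right.

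### 1.1 Our Results

We show that the budget is such a source. For some constant $\gamma>0$, it is NP-hard to approximate BSMC, budgeted sparsest cut, or single-server inhibition within $\gamma\log n$ without exceeding the budget (Corollary 1). The instances are simple graphs with unit costs and unit weights. Hence, unless $P=NP$, the best ratio for each of these problems exceeds the best ratio for sparsest cut by a factor of $\Omega(\sqrt{\log n})$, and the reduction of [14] has no converse.

All three bounds follow from one gap theorem (Theorem 1). It also shows that it is NP-hard to distinguish graphs that have a bisection with at most $B$ edges from graphs in which deleting any $B$ edges leaves a component with all but $O(n/\log n)$ vertices (Corollary 2).

The main idea is to turn a polynomial gap in the *size* of a set into a logarithmic gap in the *length* of a chain of expanders. We build a chain of layers between two vertices $s$ and $t$, and put the budget just below the cost of cutting across the chain. A cut that separates $s$ from $t$ can save the difference only by moving a *Hall violator* of a given bipartite graph to the side of $t$. The expanders then force this set to grow from layer to layer until it fills the chain. A small violator leaves $\Theta(\log n)$ designated layers almost untouched, while a large one takes almost all of them. Cuts that do not separate $s$ from $t$ achieve little, again by expansion.

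This reduction needs a polynomial gap for the size of a smallest Hall violator. We know of no published NP-hardness result with such a gap, so we prove one in full in Section 4.

### 1.2 Related Work

To our knowledge, the strongest earlier lower bounds for the budgeted problems are those inherited from sparsest cut. Constant factors are ruled out under the Unique Games Conjecture [9, 21], and a recent preprint [24] obtains NP-hardness for every constant factor. In view of [8], this route cannot give more than $O(\sqrt{\log n})$.

The polynomial-time algorithms for related problems allow a loss in the cost. Räcke's later decomposition [26] reduces the budget violation in [14] to $O(\log n)$, the same order as our lower bound. Cuts of bounded capacity with a large or a small side are studied in [28, 18]. Logarithmic approximations of the cost under size or terminal constraints appear in [2, 13]. Feige and Mahdian [15] find balanced separators with no loss in cost, in time exponential in that cost.

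Testing Hall's condition on sets of bounded size is coNP-complete [7]. Some related budgeted problems are known to be as hard as densest $k$-subgraph [10, 19].

We use several known ideas. The passage from directed to undirected cuts by balancing degrees is classical; see [25]. Lemma 3 is a version of the lossless expanders of Kalev and Ta-Shma [20], who build on [17]. Lemma 4 follows the analysis of tensor codes by Ben-Sasson and Sudan [6]. Lemma 5 is a form of the sum-check method [23], and Lemma 6 uses a path argument of the kind used for near-coverings [12]. The recursion is in the style of proof composition [4], with depth $O(\log\log n)$ as in [11].

## 2 Preliminaries

The input is an undirected graph $G=(V,E)$ with positive integer edge costs and a budget $B$. For $U\subseteq V$, let $c(U)$ be the total cost of the edges with exactly one end in $U$. In the first two problems we are also given terminals $S\subseteq V$ and nonnegative weights on pairs of terminals.

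*Problem 1 (Weighted BSMC).* Delete edges of total cost at most $B$ so as to maximize the weight of the pairs that lie in different components. *BSMC* is the case in which all pairs of terminals have weight 1.

*Problem 2 (Budgeted Sparsest Cut).* Among the sets $\emptyset\ne U\subsetneq V$ with $c(U)\le B$, minimize the *sparsity*, that is, $c(U)$ divided by the weight of the pairs with exactly one end in $U$.

*Problem 3 (Single-Server Inhibition).* Given a vertex $t$, delete edges of total cost at most $B$ so as to maximize the number of vertices disconnected from $t$.

An *$\alpha$-approximation* is a polynomial-time algorithm that returns a solution within the budget, whenever one exists, whose value is within a factor $\alpha\ge1$ of the optimum. Logarithms are in base 2, and $\oplus$ denotes symmetric difference.

**Definition 1.** *In a bipartite graph $H$ with sides $X$ and $Y$, a set $A\subseteq X$ is a* Hall violator *if its neighborhood satisfies $|N_H(A)|<|A|$.*

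We use Ramanujan graphs [22], together with Tanner's bound [29] and the expander mixing lemma [1].

**Proposition 1.** *Fix $d$ such that $d-1$ is a prime congruent to 1 modulo 4, and let $\lambda=2/\sqrt d$. Given $N_0$, one can construct in time polynomial in $N_0$ a $d$-regular graph on $N$ vertices, $N_0\le N=O(N_0)$, with the following properties. Let $A,A'$ be vertex sets of sizes $aN>0$ and $a'N$.*

1. *If the neighborhood of $A$ has size $a^+N$, then $(1-a^+)/a^+\le\lambda^2(1-a)/a$.*
2. *At most $dN(aa'+\lambda\sqrt{aa'})$ ordered pairs in $A\times A'$ are adjacent.*

## 3 The Budgeted Cut Problems

In this section we state the gap theorem and derive its consequences. We then prove it by a reduction from the Hall violator problem.

### 3.1 Hardness Results

**Theorem 1.** *There is a constant $C$ for which the following problem is NP-hard. Given a connected simple graph on $n$ vertices with unit costs, a vertex $t$ and a positive integer $B$, distinguish between two cases.*

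- ***Yes:*** *some $U\subseteq V\setminus\{t\}$ has $c(U)\le B$ and $\left(\frac12-\frac1{\log n}\right)n\le|U|\le\frac n2$.*
- ***No:*** *every $U\subseteq V\setminus\{t\}$ with $c(U)\le B$ has $|U|\le C\cdot\frac{c(U)}B\cdot\frac n{\log n}$.*

**Corollary 1.** *There is a constant $\gamma>0$ such that, unless $P=NP$, none of Problems 1–3 has a $\gamma\log n$-approximation. This holds for simple graphs with unit costs, and in Problems 1 and 2 with $S=V$ and unit weights.*

*Proof.* Let $n$ be large. In the Yes case, the cut of $U$ disconnects at least $n/3$ vertices from $t$, separates at least $n^2/5$ pairs, and has sparsity at most $5B/n^2$.

In the No case, delete any $B$ or fewer edges, and let $U$ be the set of vertices disconnected from $t$. Then $c(U)\le B$, so $|U|\le Cn/\log n$. Every separated pair meets $U$, so at most $Cn^2/\log n$ pairs are separated. Finally, a cut within the budget whose side without $t$ is $U'$ has sparsity at least $c(U')/(n|U'|)\ge B\log n/(Cn^2)$. $\square$

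**Corollary 2.** *There is a constant $C'$ such that, given an $n$-vertex graph and an integer $B$, it is NP-hard to distinguish the case that the graph has a bisection with at most $B$ edges from the case that deleting any $B$ edges leaves a component with at least $n-C'n/\log n$ vertices.*

*Proof.* Add $\lceil 2n/\log n\rceil$ isolated vertices to the graph of Theorem 1, and one more if needed to make the total even. In the Yes case some of them complete $U$ to a bisection. In the No case the component of $t$ misses $O(n/\log n)$ vertices. $\square$

### 3.2 A Reduction Through a Chain of Expanders

We start from the following theorem, which is proved in Section 4.

**Theorem 2.** *There is an integer $C_0$ for which the following problem is NP-hard. Given a bipartite graph $H$ with sides $X,Y$ and an integer $L$ with $L\le|X|+|Y|\le L^{C_0}$, distinguish the case that $H$ has a Hall violator of size at most $L^{1/10}$ from the case that it has none of size at most $L$.*

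We may assume that $L$ is larger than any fixed constant. Fix $d$ as in Proposition 1 with $d/4\ge4^{10(C_0+1)}$, so that $\lambda\le1/8$. Take a graph from that proposition with $L^{C_0}\le N\le L^{C_0+1}$.

Let $i_0$ be the least integer with $(d/4)^{i_0}\ge N/L$, and let $R=\lfloor\log L/(2\log d)\rfloor$. We have $(d/4)^{i_0}\le dN/(4L)\le N$, so the choice of $d$ gives $4^{i_0}\le L^{1/10}$. Hence
$$d^{\,i_0+R}\le dN\cdot L^{-9/10}\cdot L^{1/2}=dNL^{-2/5}.\tag{1}$$

**Reduction *CHAIN*:** The vertices are $s$, $t$, the set $Y$, and *layers* $V_0,\dots,V_{i_0+R}$, each a copy of the vertex set of the expander. Identify $X$ with a subset of $V_0$. The terminal set $S_0$ is the union of the last $R$ layers. We describe the edges as arcs, but the directions serve only the analysis.

- *Chain arcs.* For every ordered pair $(u,v)$ of adjacent vertices of the expander and every $i<i_0+R$, add an arc of cost $\omega$ from $u\in V_i$ to $v\in V_{i+1}$. Add arcs of cost $\omega d$ from $s$ to every vertex of $V_0$, and from every vertex of the last layer to $t$.
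- *Hall arcs.* Add arcs $t\to x$ and $y\to s$ of cost 1 for all $x\in X$ and $y\in Y$. Add an arc $x\to y$ of cost $|X|$ for every edge $xy$ of $H$.
- *Balancing arcs.* For each $v\in X\cup Y$, add an arc $s\to v$ or $v\to t$, if necessary, so that the total costs entering and leaving $v$ are equal.

Let $\Phi$ be the total cost leaving $s$ minus the total cost entering $s$, and set
$$B=\Phi+2|X|-2,\qquad \Psi=\omega dN.$$
The difference $B-\Psi$ is polynomially bounded and does not depend on $\omega$. Choose a polynomially bounded integer $\omega\ge|X|$ such that $\Psi/2\le B\le3\Psi/2$.

**Lemma 1.** *The graph built by CHAIN has the following properties.*

1. *If $H$ has a Hall violator of size at most $L^{1/10}$, then some $U\not\ni t$ has $c(U)\le B$ and $|U\cap S_0|\ge(1-dL^{-3/10})RN$.*
2. *If $H$ has no Hall violator of size at most $L$, then every $U\not\ni t$ with $c(U)\le B$ has $|U\cap S_0|\le12N\,c(U)/B$.*

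*Proof.* Suppose that $s\in U$ and $t\notin U$. Let $Z$ be the complement of $U$, and let $\mathrm{out}(Z)$ be the cost of the arcs leaving $Z$. All vertices other than $s$ and $t$ are balanced, so $c(U)=\Phi+2\,\mathrm{out}(Z)$. Thus
$$c(U)\le B\iff\mathrm{out}(Z)\le|X|-1.\tag{2}$$

For part 1, let $A$ be the violator. Let $Z$ consist of $t$, $A$, $N_H(A)$, and all vertices reachable from $A$ by chain arcs. No chain arc or balancing arc leaves $Z$, and $\mathrm{out}(Z)=|X|-|A|+|N_H(A)|\le|X|-1$. By (1), $Z$ has at most $L^{1/10}d^{\,i_0+R}\le dNL^{-3/10}$ vertices in each layer. Its complement is the required set.

For part 2, let $u_i=|U\cap V_i|/N$. Regard $s$ and $t$ as two additional layers at the ends of the chain, each with density 1 or 0 according to whether it belongs to $U$. By regularity, the cut chain arcs between consecutive layers with densities $u,u'$ cost at least $\Psi|u-u'|$.

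*Case 1: $s\in U$.* Summing along the chain gives $c(U)\ge\Psi\ge2B/3$. By (2), no arc of cost $|X|$ or more leaves $Z$. Therefore $A=Z\cap X$ satisfies $N_H(A)\subseteq Z$, and
$$|X|-|A|+|N_H(A)|\le\mathrm{out}(Z)\le|X|-1.$$
So $A$ is a Hall violator, and $|A|>L$. No chain arc leaves $Z$, so $Z\cap V_{i+1}$ contains the neighborhood of $Z\cap V_i$. Proposition 1(1) now gives
$$u_i\le\frac{u_i}{1-u_i}\le\Big(\frac4d\Big)^i\frac NL .$$
In particular $u_{i_0+j}\le2^{-j}$, and $|U\cap S_0|\le N\le\frac32N\,c(U)/B$.

*Case 2: $s\notin U$.* Summing along the chain gives $c(U)\ge2\Psi u_i$, so $u_i\le3/4$ for every $i$. By Proposition 1(2), the cut arcs between $V_{i-1}$ and $V_i$ cost at least
$$\Psi\big(u_{i-1}+u_i-2u_{i-1}u_i-2\lambda\sqrt{u_{i-1}u_i}\big)\ge\Psi(u_{i-1}+u_i)\big(1-\tfrac34-\tfrac18\big)\ge\frac{\Psi u_i}8 .$$
Summing over the terminal layers gives $c(U)\ge\Psi|U\cap S_0|/(8N)\ge B|U\cap S_0|/(12N)$. $\square$

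*Proof of Theorem 1.* Take two copies of the graph built by *CHAIN* and identify their vertices $t$. Keep the budget $B$. Replace every edge of cost $w$ by $w$ internally disjoint paths of length two. Let $n_0$ be the number of vertices at this point, and let $\kappa=n_0(B+L)$. Extend each of the $2RN$ terminals to a clique of size $\kappa$ by adding new vertices.

The resulting graph is simple and connected, and $2RN\kappa\le n\le2RN\kappa+n_0$. Its size is polynomial in $L$, so $R=\Theta(\log n)$.

In the first case of Theorem 2, take the set of Lemma 1(1) in one copy. Add the cliques of its terminals and the midpoints of the paths with both ends in it. The cost is unchanged, and the size lies between $(\frac12-O(L^{-3/10}))n$ and $n/2$. This gives the Yes case.

In the second case, let $U\not\ni t$ be nonempty with $c(U)\le B$. It splits no clique, since $\kappa-1>B$. Its restrictions to the original vertices of the two copies have total cost at most $c(U)$. By Lemma 1(2), it contains at most $12N\,c(U)/B$ cliques. Since $c(U)\ge1$ and $n_0\le\kappa/B$,
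$$|U|\le n_0+12N\kappa\,\frac{c(U)}B\le13N\kappa\,\frac{c(U)}B\le\frac{7n}R\cdot\frac{c(U)}B .$$
This gives the No case. $\square$

*Remark 1.* In [14] it is assumed that every pair of terminals can be separated within the budget. The bound for BSMC also holds under this assumption. Omit the cliques and use only the $2RN$ original terminals, each of which has degree $2\omega d\le B$. The optimum is $(1-o(1))R^2N^2$ in one case and at most $24RN^2$ in the other.

## 4 The Smallest Hall Violator Problem

In this section we prove Theorem 2. We first express the problem in terms of lists of labels, where the number of possible labels is exponential. We then shorten the labels repeatedly until they can be enumerated.

### 4.1 Systems of Labels

Let $\mathbb F$ be the field with a prime number $p$ of elements.

**Definition 2.** *A* system of dimension $D$ *consists of* cells *and a multiset of* links*. Each cell $a$ has a* label set *$\Sigma_a\subseteq\mathbb F^D$, given as the common zeros of a list of polynomials of degree at most 2. Each link has two* ends *$(a,\pi)$ and $(a',\pi')$, where $a,a'$ are cells, possibly equal, and $\pi,\pi':\mathbb F^D\to\mathbb F^D$ are linear. Every cell occurs in a link. The system is* satisfiable *if there are labels $v_a\in\Sigma_a$ with $\pi v_a=\pi'v_{a'}$ on every link.*

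For such a link $e$ and sets $A,A'\subseteq\mathbb F^D$, define the *excess*
$$\begin{aligned}\mathrm{ex}_e(A,A')&=2|\pi A\cup\pi'A'|-|A|-|A'|\\&=|\pi A\oplus\pi'A'|-(|A|-|\pi A|)-(|A'|-|\pi'A'|).\end{aligned}\tag{3}$$
Adding one element to $A$ or $A'$ changes the excess by $\pm1$.

**Definition 3.** *A* listing *$Z$ chooses a set $Z_a\subseteq\Sigma_a$ for every cell. It is* $L$-bounded *if $|Z_a|\le L$ for all $a$. Its* mass *is $\sum_e(|Z_a|+|Z_{a'}|)$, and its* excess *is $\sum_e\mathrm{ex}_e(Z_a,Z_{a'})$. A system is* $(L,\delta)$-sound *if the excess of every $L$-bounded listing is at least $\delta$ times its mass.*

The next lemma is the main step. The number of links depends on $L$ only through $L^{1/\sigma}$, which lets the final $L$ be much larger than the number of links.

**Lemma 2.** *There are integers $D_0$ and $K$ with the following property. Let $D\ge D_0^2$ be a perfect square, let $L\ge1$ be an integer, and let $0<\delta\le1$. Put*
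$$\sigma=\lceil D^{1/300}\rceil,\qquad q=\lceil KDL^{1/\sigma}/\delta\rceil,$$
*and assume $q\le p$. A system of dimension $D$ with $M$ links can be transformed, in time polynomial in its size and $q$, into a system of dimension $\sqrt D$ with at most $Kq^{60}M$ links. If the old system is satisfiable, so is the new one. If the old system is $(L,\delta)$-sound, the new one is $(L,\delta/K)$-sound.*

*Proof of Theorem 2.* We reduce from positive 1-in-3 SAT [27] with $m$ variables, where $m$ is large. Let $L=m^{24100}$, and find a prime $p\in[L,2L]$.

Let $D_j=D_0^{2^j}$ and $\sigma_j=\lceil D_j^{1/300}\rceil$. By increasing $D_0$ we may assume $60\sum_{j\ge1}1/\sigma_j\le1/100$. Let $\nu$ be least with $D_\nu\ge m$. Then $D_\nu\le m^2$ and $\nu=O(\log\log m)$.

Start with a single cell of dimension $D_\nu$, linked to itself by identity maps. Its equations are $v_i^2=v_i$ for each variable, $v_i+v_j+v_k=1$ for each clause, and $v_i=0$ for the unused coordinates. If the formula is satisfiable, so is the system. Otherwise the label set is empty and the system is $(L,1)$-sound.

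Apply Lemma 2 in dimensions $D_\nu,\dots,D_1$. The resulting system has dimension $D_0$ and soundness parameter $K^{-\nu}\ge1/m$. Its number $M$ of links satisfies
$$M\le\prod_{j=1}^{\nu}K\big(2K^\nu D_jL^{1/\sigma_j}\big)^{60}\le2^{O(\nu^2)}D_\nu^{120}L^{1/100}\le m^{241}L^{1/100}=L^{1/50}.$$
The same estimate shows that $q\le p$ in every application. After discarding linearly dependent equations, all intermediate systems have size polynomial in $m$.

Now define $H$. Let $\deg(a)$ be the number of ends at the cell $a$. The side $X$ contains $(m+1)\deg(a)$ copies of each pair $(a,v)$ with $v\in\Sigma_a$. The side $Y$ contains $2m$ copies of each pair $(e,w)$, where $e$ is a link and $w\in\mathbb F^{D_0}$. For each end $(a,\pi)$ of $e$, join all copies of $(a,v)$ to all copies of $(e,\pi v)$. Then $L\le|X|+|Y|\le L^{D_0+1}$.

For a listing $Z$, let $A_Z\subseteq X$ consist of all copies of its labels. We have
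$$|A_Z|=(m+1)\,\mathrm{mass}(Z),\qquad|N_H(A_Z)|=m\big(\mathrm{mass}(Z)+\mathrm{excess}(Z)\big).$$
A satisfying choice of labels has mass $2M$ and excess 0. It gives a Hall violator of size $2M(m+1)\le L^{1/10}$.

If the formula is unsatisfiable, take any $A\subseteq X$ with $|A|\le L$. The labels occurring in $A$ form an $L$-bounded listing $Z$. By soundness, $|N_H(A)|=|N_H(A_Z)|\ge|A_Z|\ge|A|$. $\square$

The rest of the section proves Lemma 2. Set
$$r=60,\quad\tau=144,\quad\Delta=2\lceil D^{1/10}\rceil,\quad h=\lfloor(2rL)^{1/\sigma}\rfloor+1,\quad\varepsilon=\frac{2r\sigma h\Delta}q .$$
If $D_0$ is large enough, then $\sigma\le\Delta$, $\sigma\Delta\le D$, and $\tau\Delta^2\sigma^{r-2}\le\sqrt D$. Since $h\le4rL^{1/\sigma}$, we have $\varepsilon\le8r^2\delta/K$.

The constants $C_1,C_2,K_1$ below depend only on $r$. We choose $K$ after them, large enough that $\varepsilon\le\min\{1/8,\ \delta/(12K_1)\}$. In particular $p\ge q\ge16rh\Delta$.

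### 4.2 Jets of Polynomials

Let $\Gamma=\{0,\dots,q-1\}\subseteq\mathbb F$. Let $\mathcal P$ be the space of polynomials in $x_1,\dots,x_r$ of degree less than $\Delta$ in each variable.

A *flat* $P\subseteq\Gamma^r$ with *directions* $I\subseteq\{1,\dots,r\}$ is obtained by fixing each coordinate $i\notin I$ to a value $y_i$. Flats with zero, one and two directions are *points*, *lines* and *planes*. Write $P(y,I)$ for the flat through $y$ with directions $I$.

For a tuple $g\in\mathcal P^\tau$, its *restriction* $J_Pg$ is its residue modulo the ideal generated by $(x_i-y_i)^\sigma$, $i\notin I$. These residues form a space $W_P$ of dimension $\tau\Delta^{|I|}\sigma^{r-|I|}$. They can be restricted further to flats inside $P$, and we use the same notation for this. The restriction $J_yg$ to a point is the *jet* of $g$ at $y$.

**Lemma 3.** *For every flat $P$ and every $T\subseteq W_P$ with $|T|\le rL$,*
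$$\mathbb E_{y\in P}|J_yT|\ge(1-\varepsilon)|T|.$$
*In particular, distinct elements of $W_P$ have equal jets on at most a quarter of $P$. The same holds for tuples of any other length.*

*Proof.* We fix the free coordinates one at a time. It thus suffices to show that, for a set $T$ of at most $rL$ vector-valued polynomials of degree less than $\Delta$ in one variable $x$, the expected number of jets is at least $(1-\varepsilon/r)|T|$. Identify the coefficient space with an extension field of $\mathbb F$, so that the elements of $T$ are ordinary polynomials.

Let $E=\sigma h\Delta$. For a polynomial $Q(x,Y_0,\dots,Y_{\sigma-1})$, write $Q[f]=Q(x,f,f',\dots,f^{(\sigma-1)})$. If $Q$ has degree less than $E$ in $x$ and less than $h$ in each $Y_i$, then $\deg Q[f]<2E$. Since $Eh^\sigma>2E|T|$, some nonzero such $Q_0$ has $Q_0[f]=0$ for all $f\in T$.

Obtain $Q_{j+1}$ by differentiating $Q_j$ with respect to the variable $Y_i$ of largest index that occurs in it. Since $h\le p$, all these polynomials are nonzero, and the sequence ends with a polynomial in $x$ alone. For $f\in T$, let $j(f)$ be the least $j$ with $Q_{j+1}[f]\ne0$. Call $y$ *good* for $f$ if $Q_{j(f)+1}[f](y)\ne0$. All but at most $2E$ points are good for $f$.

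Suppose that $y$ is good for distinct $f,g\in T$ with the same jet at $y$. The values $Q_j[f](y)$ depend only on the jet, so $j(f)=j(g)$. Call this index $j$, and let $Y_i$ be the variable differentiated in $Q_j$. The polynomial $g-f$ vanishes at $y$ to some order $k$ with $i<\sigma\le k<p$. Expanding around $f$ gives
$$0=Q_j[g]-Q_j[f]=Q_{j+1}[f]\cdot(g-f)^{(i)}+\text{other terms}.$$
The first term vanishes at $y$ to order exactly $k-i$. Every other term contains either a lower derivative of $g-f$ or at least two factors among $g-f,\dots,(g-f)^{(i)}$, so it vanishes to higher order. This is a contradiction.

Hence $J_y$ is injective on the polynomials for which $y$ is good, and $\mathbb E_y|J_yT|\ge(1-2E/q)|T|=(1-\varepsilon/r)|T|$. For the statement about two distinct elements, apply the bound with $|T|=2$ and use $2\varepsilon\le1/4$. $\square$

Let $f$ be a partial function that assigns to a point $y$ an element of $W_y$. The *error* of $g\in W_P$ is the fraction of points $y\in P$ at which $f(y)$ is undefined or differs from $J_yg$.

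**Lemma 4.** *Suppose that $f$ is undefined on a fraction $\theta$ of $\Gamma^r$. Suppose also that on every plane $P$, its defined values are the jets of a single element of $W_P$. Then some $g\in\mathcal P^\tau$ has error at most $C_1\theta$, where $C_1=32^r$.*

*Proof.* We show by induction on $j\ge2$ that a flat $P$ with $j$ directions, on which $f$ is undefined on a fraction $\theta_P$, has an element with error at most $32^{j-2}\theta_P$. The case $j=2$ is the hypothesis. Let $j\ge3$, say with directions including $1,2,3$. Put $\beta=32^{j-3}\theta_P$. We may assume $\beta<1/32$.

Let $P_{i,y}$ be the slice of $P$ whose $i$th coordinate is $y\in\Gamma$. By induction there are elements $g_{i,y}$ on these slices whose average error, for each $i\in\{1,2,3\}$, is at most $\beta$.

Say that two slices in different directions *clash* if their elements have different restrictions to the intersection. By Lemma 3, at least half of that intersection then consists of errors of one of the two. So two random slices in given distinct directions clash with probability at most $4\beta$. For $i=1,2$, let $\Gamma_i$ be the set of $y$ for which $P_{i,y}$ clashes with at most a quarter of the slices in direction 3. Then $|\Gamma_i|\ge(1-16\beta)q\ge q/2\ge\Delta$.

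Let $y_1\in\Gamma_1$ and $y_2\in\Gamma_2$. At least $q/2\ge\Delta$ slices in direction 3 clash with neither $P_{1,y_1}$ nor $P_{2,y_2}$. The restrictions of $g_{1,y_1}$ and $g_{2,y_2}$ to $P_{1,y_1}\cap P_{2,y_2}$ agree on all those slices. They have degree less than $\Delta$ in $x_3$, so they are equal.

Let $E_i$ be the linear map taking a polynomial of degree less than $\Delta$ in $x_i$ to its jets at the points of $\Gamma_i$. It is injective. We let it act on its own tensor factor of $W_P$. For the families $F_i=(g_{i,y})_{y\in\Gamma_i}$ we have just shown that $E_2F_1=E_1F_2$. Take a left inverse $E_1^-$ of $E_1$, and put $g=E_1^-F_1\in W_P$. Maps on different factors commute, so $E_2g=E_1^-E_1F_2=F_2$. Thus $g$ restricts to $g_{2,y}$ for all $y\in\Gamma_2$, and its error is at most $16\beta+\beta\le32\beta$. $\square$

### 4.3 Encoding a Label Set

A *local equation* on $(g_1,\dots,g_\tau)\in\mathcal P^\tau$ has one of two forms.

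- $g_i=\Lambda g_j$, where $\Lambda$ is a linear operator on polynomials in two of the variables, extended to $\mathcal P$ by treating the other variables as coefficients. This equation is *attached* to those two directions.
- $g_i=A_2g_jg_k+A_1g_j+A_0$, with fixed $A_0,A_1,A_2\in\mathcal P$. This equation is attached to the directions $\{1,2\}$.

**Lemma 5.** *Given a label set $\Sigma\subseteq\mathbb F^D$ and a linear map $\pi:\mathbb F^D\to\mathbb F^D$, one can construct in polynomial time local equations whose solutions are exactly tuples $\mathrm{Enc}(v)$, one for each $v\in\Sigma$. The first component of $\mathrm{Enc}(v)$ is an injective function of $v$, and the last is an injective function of $\pi v$. These two functions do not depend on $\Sigma$ or $\pi$.*

*Proof.* Split the variables into three groups $\mathbf u,\mathbf u',\mathbf z$ of twenty each. Let $\Omega=\{0,\dots,\Delta/2-1\}^{20}$, and let $\bar\imath\in\Omega$ be its largest element. For $w\in\mathbb F^\Omega$, write $w(\mathbf u)=\sum_iw_i\mathbf u^i$. Since $|\Omega|\ge D^2$, we may regard $\mathbb F^D$ as a coordinate subspace of $\mathbb F^\Omega$.

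One equation $g_1=\Lambda g_1$ per variable, with $\Lambda$ deleting the monomials of too high a degree in that variable, forces $g_1=w(\mathbf u)$ for some $w$. Twenty further components, each obtained from the previous one by swapping two variables, produce $w(\mathbf u')$.

Consider a map $\varphi:\mathbb F^\Omega\to\mathbb F^\Omega$ with coordinates $\varphi_k(w)=\sum_{i,j}\alpha_{kij}w_iw_j+\sum_i\beta_{ki}w_i+\gamma_k$. Put
$$A_2=\sum\alpha_{kij}\mathbf u^{\bar\imath-i}\mathbf u'^{\,\bar\imath-j}\mathbf z^k,\quad A_1=\sum\beta_{ki}\mathbf u^{\bar\imath-i}\mathbf u'^{\,\bar\imath}\mathbf z^k,\quad A_0=\sum\gamma_k\mathbf u^{\bar\imath}\mathbf u'^{\,\bar\imath}\mathbf z^k.$$
The polynomial $A_2w(\mathbf u)w(\mathbf u')+A_1w(\mathbf u)+A_0$ lies in $\mathcal P$, and its coefficient of $\mathbf u^{\bar\imath}\mathbf u'^{\,\bar\imath}$ is $\varphi(w)(\mathbf z)$. We can extract this coefficient one variable at a time. So 41 new components, each defined by a local equation, produce $\varphi(w)(\mathbf z)$.

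Do this for three maps. The first lists the coordinates of $w$ outside $\mathbb F^D$. The second lists the values of a basis of the equations of $\Sigma$, of which there are at most $\binom{D+2}2\le D^2$. The third applies $\pi$ to the coordinates in $\mathbb F^D$. Require the first two outputs to be zero, using $\Lambda=0$. There are $1+20+3\cdot41=\tau$ components, all determined by $w$. The first is $v(\mathbf u)$ and the last is $(\pi v)(\mathbf z)$. $\square$

The *block* for $(\Sigma,\pi)$ has one cell for every plane $P$. Its label set $\Sigma_P$ consists of the elements of $W_P$ that satisfy, modulo the ideal of $P$, all equations attached to the directions of $P$. This is well defined, because those operators $\Lambda$ act only on the free variables of $P$. The conditions have degree at most 2 in the coordinates of $W_P$. Since $\dim W_P\le\sqrt D$, padding with zeros makes these cells of dimension $\sqrt D$.

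**Observation 1.** *If $g\in\mathcal P^\tau$ has $J_Pg\in\Sigma_P$ for at least half of the planes with each pair of directions, then $g=\mathrm{Enc}(v)$ for some $v\in\Sigma$.*

Indeed, the difference between the two sides of any equation has total degree less than $3r\Delta<q/2$ and vanishes on half of $\Gamma^r$. It is zero by the Schwartz–Zippel lemma.

A *bundle* between blocks $b$ and $b'$ has one link for every point $y$ and every two pairs of directions $I,I'$. The link joins the cell $P(y,I)$ of $b$ to the cell $P(y,I')$ of $b'$. Its two maps take the jets at $y$ of specified components. An *inner bundle* joins a block to itself and compares all components.

### 4.4 Decoding a Listing

Fix a block for $(\Sigma,\pi)$ and an $L$-bounded listing $Z$ of its cells. Let $\mu$ be the average of $|Z_P|$ over all planes. Let $\chi$ be the average excess of a link of the inner bundle, and put $\eta=\chi+3\varepsilon\mu$. Say that $v\in\Sigma$ is *missed at $y$* if $J_y\mathrm{Enc}(v)\notin J_yZ_P$ for some plane $P\ni y$.

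**Lemma 6.** *We have $\eta\ge\varepsilon\mu$. Moreover, there is a random set $T\subseteq\Sigma$, always of size at most $L$, such that*
$$\mu-C_2\eta\le\mathbb E|T|\le\mu,\qquad\mathbb E_{T,y}\big|\{v\in T:v\text{ is missed at }y\}\big|\le C_2\eta .$$
*Here $y$ is uniform in $\Gamma^r$, and $C_2$ is an integer that depends only on $r$.*

*Proof.* The constants in $O(\cdot)$ depend only on $r$. Let $\mathrm{loss}(y,P)=|Z_P|-|J_yZ_P|$. By Lemma 3 its average over incident pairs is at most $\varepsilon\mu$. By (3),
$$0\le\mathbb E_{y,I,I'}\big|J_yZ_{P(y,I)}\oplus J_yZ_{P(y,I')}\big|\le\chi+2\varepsilon\mu.\tag{4}$$
In particular $\eta\ge\varepsilon\mu$.

*Regular jets.* Call $\xi\in W_y$ *regular* if two conditions hold. First, every plane $P\ni y$ has exactly one label in $Z_P$ with jet $\xi$ at $y$; we denote it by $\alpha_P(\xi)$. Second, whenever two planes through $y$ share a line, these labels have the same restriction to that line. Let $\mathrm{Reg}(y)$ be the set of regular jets, and put
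$$\mathrm{def}(y)=\sum_{P\ni y}\big(|Z_P|-|\mathrm{Reg}(y)|\big).$$
The term for $P$ counts the labels in $Z_P$ whose jet at $y$ is not regular. It also equals $\mathrm{loss}(y,P)$ plus the number of irregular jets in $J_yZ_P$.

We claim that $\mathbb E_y\,\mathrm{def}(y)=O(\eta)$. An irregular jet in $J_yZ_P$ is of one of three kinds.

- It is absent from $J_yZ_{P'}$ for some plane $P'\ni y$.
- It has two preimages in $Z_{P'}$ for some plane $P'\ni y$.
- It has two preimages in $U_\ell=\bigcup_{P'\supseteq\ell}J_\ell Z_{P'}$ for some line $\ell\ni y$.

The expected number of the first kind is $O(\eta)$ by (4). The number of the second kind is at most $\sum_{P'}\mathrm{loss}(y,P')$, and that of the third is at most $\sum_\ell(|U_\ell|-|J_yU_\ell|)$. We have $|U_\ell|\le rL$, and $|U_\ell|$ has average $O(\mu)$. So Lemma 3 bounds both expectations by $O(\varepsilon\mu)=O(\eta)$, which proves the claim.

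*Moves.* Let $y,y'$ lie on a line $\ell$, and let $\xi\in\mathrm{Reg}(y)$. The *move* to $y'$ along $\ell$ sends $\xi$ to $\xi'=J_{y'}\alpha_P(\xi)$, where $P$ is any plane containing $\ell$. By regularity, $\xi'$ does not depend on $P$. The move *succeeds* if $\xi'\in\mathrm{Reg}(y')$. In that case uniqueness gives
$$\alpha_P(\xi')=\alpha_P(\xi)\quad\text{for every plane }P\supseteq\ell.\tag{5}$$
The labels $\alpha_P(\xi)$ are distinct for distinct $\xi$. Hence the move is injective where it succeeds, and it fails for at most $\mathrm{def}(y')$ jets.

Choose a uniform point $o$. For a point $y$, each ordering of the coordinates defines a path from $o$ to $y$ that changes one coordinate at a time. Say that $\xi\in\mathrm{Reg}(o)$ *reaches* $y$ if, starting from $\xi$, all moves succeed on all $r!$ paths.

All these paths then end in the same jet, which we call $f_\xi(y)$. Indeed, exchanging two consecutive coordinates in the ordering changes only two moves inside one plane $P$, and by (5) both versions preserve the label on $P$. By injectivity of moves, distinct jets that reach $y$ have distinct values $f_\xi(y)$.

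Let $\theta_\xi$ be the fraction of points that $\xi$ does not reach. The number of jets that do not reach $y$ is at most the sum of $\mathrm{def}$ over the points of the $r!$ paths. Each of these points is uniform when $o$ and $y$ are. Therefore
$$\mathbb E_o\sum_{\xi\in\mathrm{Reg}(o)}\theta_\xi=O(\eta).\tag{6}$$

*Global polynomials.* Fix a plane $P$ and an ordering in which its two directions come last. For all $y\in P$, the corresponding paths coincide except in their last two moves, which take place inside $P$. By (5), if $\xi$ reaches any point of $P$, then there is a single label $g_{\xi,P}\in Z_P$ with $f_\xi(y)=J_yg_{\xi,P}$ at all reached points $y\in P$. So Lemma 4 gives $g_\xi\in\mathcal P^\tau$ with error at most $C_1\theta_\xi$ with respect to $f_\xi$.

Keep $\xi$ if $C_1\theta_\xi\le1/4$. By (6), the expected number of discarded jets is $O(\eta)$. If $\xi$ is kept, then for each pair of directions, $g_\xi$ has error at most $1/2$ on at least half of the planes. On those planes Lemma 3 gives $J_Pg_\xi=g_{\xi,P}\in\Sigma_P$. By Observation 1, $g_\xi=\mathrm{Enc}(v_\xi)$ for some $v_\xi\in\Sigma$.

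For any two kept jets there is a point at which neither polynomial has an error, and their values there differ. Hence the vectors $v_\xi$ are distinct. Let $T$ be their set. We have $|T|\le|\mathrm{Reg}(o)|\le L$ and
$$\mu-O(\eta)\le\mathbb E_o|\mathrm{Reg}(o)|\le\mu,$$
which gives the bounds on $\mathbb E|T|$. Finally, if $g_\xi$ has no error at $y$, then its jet there is regular, so $v_\xi$ is not missed at $y$. The last bound follows from (6). $\square$

### 4.5 Reducing the Dimension

Let $K_1=10C_2+6$.

**Reduction *SHORTEN*:** Create a block for $(\Sigma_a,0)$ for every old cell $a$. Create a block for $(\Sigma_a,\pi)$ for every end $(a,\pi)$ of every old link. An old link $e$ with ends $(a,\pi),(a',\pi')$ is thus associated with four blocks $b_1,b_2,b_3,b_4$: those of $a$, of the first end, of the second end, and of $a'$. For each $e$, add:

- $K_1$ inner bundles on each of $b_1,\dots,b_4$;
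- two bundles between $b_1$ and $b_2$, and two between $b_3$ and $b_4$, comparing the first component;
- one bundle between $b_2$ and $b_3$, comparing the last component.

*Proof of Lemma 2.* The new system has dimension $\sqrt D$ and $(4K_1+5)\binom r2^2q^rM$ links, which is at most $Kq^{60}M$ for large $K$. It can be built in the stated time. If labels $v_a$ satisfy the old system, then the restrictions of the tuples $\mathrm{Enc}(v_a)$ satisfy the new one.

Assume that the old system is $(L,\delta)$-sound, and fix an $L$-bounded listing of the new one. Apply Lemma 6 independently to each block $b$, obtaining $\mu_b$, $\eta_b$ and $T_b$. All bundles have the same number of links, so we measure the mass and the excess of a bundle by their averages over its links.

Consider a bundle between distinct blocks $b,b'$ that compares one component. Let $\Theta$ be the set of polynomials that occur as this component in the encodings of $T_b$ and $T_{b'}$. For a link at the point $y$, the union of the images of the two lists contains $J_y\Theta$, except for jets that come from vectors missed at $y$. Since $|\Theta|\le2L$, Lemmas 3 and 6 show that the excess of the bundle is at least
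$$\begin{aligned}&2(1-\varepsilon)\mathbb E|\Theta|-2C_2(\eta_b+\eta_{b'})-\mu_b-\mu_{b'}\\&\qquad\ge\mathbb E\big[2|\Theta|-|T_b|-|T_{b'}|\big]-(3C_2+2)(\eta_b+\eta_{b'}).\end{aligned}$$
By Lemma 5, the expression in brackets is $|T_b\oplus T_{b'}|$ if the first component is compared. It is $\mathrm{ex}_e(T_b,T_{b'})$ if the last is compared.

Fix an old link $e$, and write $T_j,\mu_j,\eta_j$ for the quantities of $b_j$. Each $b_j$ takes part in at most three of the five bundles between blocks, and an inner bundle on $b_j$ has excess $\eta_j-3\varepsilon\mu_j$. By the choice of $K_1$, the bundles of $e$ have total excess at least
$$\mathbb E\big[2|T_1\oplus T_2|+\mathrm{ex}_e(T_2,T_3)+2|T_3\oplus T_4|\big]+\sum_{j=1}^4\big(C_2\eta_j-3K_1\varepsilon\mu_j\big).\tag{7}$$
Changing one element changes $\mathrm{ex}_e$ by 1. So the expression in brackets is at least
$$\mathrm{ex}_e(T_1,T_4)+|T_1\oplus T_2|+|T_3\oplus T_4|.$$

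The sets decoded from the blocks of the old cells form an $L$-bounded listing of the old system. By its soundness, the sum of the last expression over all $e$ is at least
$$\sum_e\Big(\delta(|T_1|+|T_4|)+|T_1\oplus T_2|+|T_3\oplus T_4|\Big)\ge\frac\delta2\sum_e\sum_{j=1}^4|T_j|.$$
Now use $\mathbb E|T_j|\ge\mu_j-C_2\eta_j$ and $\eta_j\ge0$ in (7). The total excess of the new listing is at least
$$\Big(\frac\delta2-3K_1\varepsilon\Big)\sum_e\sum_{j=1}^4\mu_j\ge\frac\delta4\sum_e\sum_{j=1}^4\mu_j .$$
Its total mass is at most $(2K_1+3)\sum_e\sum_j\mu_j$. The new system is therefore $(L,\delta/K)$-sound for $K\ge8K_1+12$. $\square$

## 5 Further Discussion

Our lower bound depends on the budget being strict. In both cases of Theorem 1, one entire copy of the chain can be cut away from $t$ at cost $B+2$. We therefore obtain no new lower bound for algorithms that may exceed the budget by a constant factor. It would be interesting to determine how the best ratio varies with the permitted violation. Also, the constant $\gamma$ that our proof yields is very small, and we have not tried to optimize it.
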